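# Identifying Average Partial Causal Effects of Many Treatments under Separability: A Complete Criterion for One Outcome Confounder, and coNP-Hardness in General

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrumental variable identifies the average partial causal effect (APCE) of a continuous treatment under a completeness condition and separability of the treatment from the hidden confounders. We ask what separability identifies when there are many treatments and the causal graph is arbitrary. We assume smooth positive densities on bounded domains and a childless outcome whose observed parents are the treatments. First, we give a system of integral equations that decides identifiability exactly, in every such model. Second, when the outcome has one hidden parent, of any dimension, we give a complete graphical criterion that runs in polynomial time. It splits the treatments into those whose APCE is identifiable at topologically generic models and those whose APCE is identifiable at no model. Third, when the outcome may have many independent hidden parents, we prove that deciding generic identifiability is coNP-hard.

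## 1. Introduction

Studies of unmeasured confounding often lack a clean instrumental variable (IV). Consider the effect of schooling ($X$) on wages ($Y$), confounded by ability ($\boldsymbol H$). A grant of random size ($W$) changes schooling, but it may also affect wages directly. A test score ($Z$) has no direct effect on wages, but it depends on ability. Neither $W$ nor $Z$ is an instrument, and there are two treatments, $X$ and $W$. Can their effects be identified?

Without functional assumptions, the ID algorithm answers such questions in polynomial time (Tian & Pearl, 2002a; Shpitser & Pearl, 2006; Huang & Valtorta, 2006). Its answer is negative even for the basic IV graph. IV analysis adds an assumption such as
$$Y=f_{Y_1}(\boldsymbol X,\boldsymbol u_Y)+f_{Y_2}(\boldsymbol H,\boldsymbol u_Y),$$
which Kawakami, Kuroki & Tian (2023) call separability II. They estimate the APCE from an integral equation of Wong (2022), a relative of the equation of Newey & Powell (2003). Kawakami et al. (2024) add covariates. Bruneel-Zupanc & Beyhum (2024) obtain identification from a pair of "quasi-IVs" such as $W$ and $Z$. Each of these works treats a fixed design.

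Graphical IV criteria have mainly been developed for linear models. There are sufficient criteria for general graphs (Brito & Pearl, 2002; Foygel et al., 2012) and a complete one for trees (arXiv:2612.49087). Hardness is known for recognizing a conditional instrument (van der Zander et al., 2015) and for linear identification at a given covariance matrix (Dörfler et al., 2024). These hardness results concern one method or a numerical input, whereas ours concerns identifiability itself as a property of the graph.

**Table 1:** Identification results by assumption. The last two rows concern generic identification under Assumptions 1 and 2 below.

| | Outcome equation | Graphs | Result |
|---|---|---|---|
| ID algorithm | unrestricted | all | complete, polynomial time |
| IV and quasi-IV equations | separable | fixed designs | sufficient conditions |
| This paper | separable | $Y$ childless, one hidden parent | complete, polynomial time |
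| This paper | separable | $Y$ childless | coNP-hard |

In this paper, we study separability II with any number of treatments and arbitrary confounding among the other variables. Section 3 extends Wong's equation to a system that misses no identifiable APCE. Section 4 turns this system into a graphical criterion when $Y$ has one hidden parent. The criterion is not the existence of an instrument: in the example above, it identifies both effects generically. Section 5 shows that, unless NP = coNP, no criterion with efficiently checkable witnesses is sound and complete for all graphs.

We build on the c-component factorization (Tian & Pearl, 2002b) and the nested Markov model (Richardson et al., 2023). Our closed sets are its intrinsic sets containing $Y$, after the arrows from the treatments into $Y$ are deleted. The decomposition in Appendix A.2 adapts ideas from the discrete theory of Evans (2018) and Evans & Richardson (2019). Parity constructions on spanning trees appear in Shpitser & Pearl (2006) and Evans (2021). For genericity of completeness in the basic IV model, see Andrews (2017).

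## 2. Notation and Background

Capital letters denote variables or sets of variables, and small letters denote values. A function is *free of* $U$ if it does not depend on $u$.

**Structural Causal Models.** Let $G$ be a directed acyclic graph with observed nodes $\boldsymbol V\cup\{Y\}$ and finitely many independent hidden root nodes. The outcome $Y$ has no children. Its observed parents $\boldsymbol X\subseteq\boldsymbol V$ are the *treatments*, and its hidden parents are $\boldsymbol H$. Two observed nodes are joined by a *bidirected edge* if they share a hidden parent.

For $B\subseteq\boldsymbol V$, let $\overline B$ consist of $B$ and its observed parents. A *sink* of $B$ is a node of $B$ with no child in $B$. A model specifies the conditional density $p_V$ of each observed node given all its parents.

**Assumption 1.** *Each observed variable takes values in $[0,1]$. Each hidden variable is an infinite sequence of independent fair signs. Each conditional density is positive and infinitely differentiable in its observed arguments. The density and these derivatives are jointly continuous in all arguments.*

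The signs can be the binary digits of a uniform vector of any dimension.

**Assumption 2 (Separability II, in mean).** *$\mathbb E[Y\mid\boldsymbol x,\boldsymbol h]=g(\boldsymbol x)+\eta(\boldsymbol h)$, where $\mathbb E[\eta(\boldsymbol H)]=0$.*

Let $\mathfrak M$ be the set of models on $G$ satisfying both assumptions, with the topology of uniform convergence of the densities and of each derivative. It is an open subset of a closed affine subspace of a Fréchet space, and hence a Baire space. A property holds *generically* if it holds on a countable intersection of dense open subsets of $\mathfrak M$.

**Average Partial Causal Effect (APCE).** We have $\mathbb E[Y_{\boldsymbol x}]=g(\boldsymbol x)$. The APCE of $X\in\boldsymbol X$ is the function $\partial_xg(\boldsymbol x)$, in which the other treatments are held fixed. It is *identifiable at* $\mathcal M\in\mathfrak M$ if it is the same in all models of $\mathfrak M$ with the observed distribution of $\mathcal M$.

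**C-components.** For $B\subseteq\boldsymbol V$, let $Q[B]=\mathbb E[\prod_{V\in B}p_V]$, where the expectation is over the hidden variables. This is a positive smooth function of $\overline B$, and $Q[\boldsymbol V]$ is the density of $\boldsymbol V$. The *c-components* of $B$ are its connected components under bidirected edges.

**Proposition 2.1** (Tian & Pearl, 2002b). *If $S$ is a sink of $B$, then $\int Q[B]\,ds=Q[B\setminus\{S\}]$. Moreover, $Q[B]$ is the product of the functions $Q[B']$ over the c-components $B'$ of $B$, and it determines each of them.*

## 3. Integral Equations for General Graphs

In this section, we reduce identification to a linear problem. Proofs are collected in Appendix A.

Call $B\subseteq\boldsymbol V$ *rooted* if $B\cup\{Y\}$ is connected by bidirected edges. For $A\subseteq\boldsymbol V$, let $\operatorname{cl}(A)$ be the union of all rooted sets whose sinks lie in $A$. It is the largest such set, and it need not contain $A$. Sets of this form are called *closed*. Put $D=\operatorname{cl}(\boldsymbol V)$.

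*Removing* a sink $S$ from a closed set $I$ means passing to the largest rooted subset $I_S$ of $I\setminus\{S\}$. Write $R_S=I\setminus(I_S\cup\{S\})$.

**Lemma 3.1.** *Let $I$ be closed.*

*(a) If $A\subseteq\overline I$, then $\operatorname{cl}(A)\subseteq I$. Equality holds if $A$ also contains the sinks of $I$.*

*(b) $I_S=\operatorname{cl}(\overline I\setminus\{S\})$. In particular, $I_S$ is closed.*

*(c) If $\operatorname{cl}(A)\subseteq I$, then removing sinks outside $A$ for as long as possible leads from $I$ to $\operatorname{cl}(A)$.*

Part (c) computes closures in polynomial time. With each removal we associate the operator
$$\mathcal T_Sf=\frac1{Q[R_S]}\int f\,ds .$$
By Proposition 2.1, $\mathcal T_SQ[I]=Q[I_S]$. The same proposition shows that the distribution of $\boldsymbol V$ determines $Q[D]$ and all these operators.

**Admissible functions.** Recursively, a continuous function $f$ is *admissible on $I$* if it depends only on $\overline I$ and $\mathcal T_Sf$ is admissible on $I_S$ for every sink $S$ of $I$. On the empty set, the admissible functions are the constants. On each $I$, they form a linear space containing $Q[I]$.

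**Theorem 3.2.** *Under Assumptions 1 and 2, in every model $\mathcal M$,*
$$\{\mathbb E[Y\mid\boldsymbol v]-g(\boldsymbol x)\}\,Q[D]\quad\text{is admissible on }D.\tag{1}$$
*Conversely, let $\delta(\boldsymbol x)$ be smooth, with $\delta Q[D]$ admissible on $D$. For every sufficiently small $\epsilon$, some model in $\mathfrak M$ has the observed distribution of $\mathcal M$ and has $g$ replaced by $g+\epsilon\delta$, up to a constant.*

*Hence the APCE of $X$ is identifiable at $\mathcal M$ if and only if every such $\delta$ is free of $X$.*

In the basic IV graph, $D=\{X\}$, and (1) says that $\mathbb E[Y-g(X)\mid Z=z]$ is free of $Z$. Integration by parts gives Wong's equation.

The converse is not an artifact of stating separability in mean. Suppose $p_Y$ mixes the uniform density, with positive weight, and a density generated by an equation $f_{Y_1}+f_{Y_2}$. Then the alternative model is also generated by such an equation (Appendix A.3).

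## 4. Identification with One Outcome Confounder

In this section, we read generic identifiability off the graph under one more assumption.

**Assumption 3.** *Any two nodes that have bidirected edges to $Y$ have a bidirected edge between them.*

This holds whenever $Y$ has at most one hidden parent, whatever other hidden variables $G$ contains.

### 4.1. Graphical criterion

Call $A\subseteq\boldsymbol V$ *tied* if $A\subseteq\overline{\operatorname{cl}(A)}$. Unions of tied sets are tied, and the largest tied subset of $A$ is $A\cap\overline{\operatorname{cl}(A)}$.

**Masked sets.** A tied set $K$ is *masked* if, for every $V\in K$ and every $B\subseteq\boldsymbol V$ with $B\not\subseteq K$,
$$B\cup\{V\}\text{ is tied}\iff B\setminus\{V\}\text{ is tied}.\tag{2}$$
The empty set is masked, and unions of masked sets are masked. Thus $\boldsymbol X$ has a largest masked subset $K^*$.

**Theorem 4.1.** *Under Assumptions 1, 2, and 3:*

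*(a) Generically, the APCEs of all treatments outside $K^*$ are identifiable.*

*(b) The APCE of a treatment in $K^*$ is identifiable at no model.*

Part (b) does not use Assumption 3.

### 4.2. Computing the criterion

Condition (2) involves exponentially many sets. The next theorem shows that it is enough to inspect two nodes outside $K$ at a time.

---
**Algorithm 1** Largest masked set

1. **Input:** the graph $G$. Set $K\leftarrow\boldsymbol X$.
2. Set $K\leftarrow K\cap\overline{\operatorname{cl}(K)}$.
3. Look for $N\subseteq\boldsymbol V\setminus K$ with $1\le|N|\le2$ and $A\subseteq K$ with $|A|\le1$ such that $N\cup K$ is tied and $N\cup A$ is not. If there are none, **return** $K$.
4. Add the nodes of $K\setminus A$ to $N\cup A$ one at a time. Delete from $K$ the first node whose addition makes the set tied. Go to step 2.
---

**Theorem 4.2.** *Algorithm 1 returns $K^*$ in polynomial time.*

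The criterion is especially simple if $G$ has only one hidden variable, which is a parent of $Y$. Call its children *confounded*. For an unconfounded node $U$, let $\operatorname{De}(U)$ be the set of nodes reached from $U$ by nonempty directed paths whose nodes after $U$ are all confounded.

**Corollary 4.3.** *In such a graph, $K^*$ is obtained from $K=\boldsymbol X$ by applying the following rules until none changes $K$.*

1. *(Adjustment) Delete an unconfounded $W\in K$ if $\operatorname{De}(W)\cap K=\emptyset$.*
2. *(IV) Delete $\operatorname{De}(Z)$ if $Z\in\boldsymbol V\setminus K$ is unconfounded.*
3. *(Quasi-IV) Delete an unconfounded $W\in K$ if some confounded $Z\in\boldsymbol V$ lies outside $K\cup\operatorname{De}(W)$.*

Thus, with a single hidden variable, iterating three known ideas finds every generically identifiable APCE.

**Example.** The graph of Section 1 has edges $W\to X$, $W\to Y$, $X\to Y$, and $\boldsymbol H\to Z,X,Y$. Rule 3 deletes $W$, and rule 2 then deletes $X$. The identifying equation says that $\mathbb E[Y-g(X,w)\mid W=w,Z=z]$ is free of $W$. If the test score is not recorded, then $K^*=\{W,X\}$ and neither APCE is ever identifiable.

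## 5. Hardness with Many Outcome Confounders

Without Assumption 3, the problem is hard even when no two nodes of $\boldsymbol V$ are confounded with each other.

**Theorem 5.1.** *From a Boolean formula in conjunctive normal form, one can construct in polynomial time a graph $G$ and a treatment $X_0$ such that, under Assumptions 1 and 2:*

*(a) if the formula is satisfiable, the APCE of $X_0$ is identifiable at no model;*

*(b) if the formula is unsatisfiable, the APCE of $X_0$ is generically identifiable.*

*Consequently, deciding generic identifiability of an APCE is coNP-hard.*

Graphical IV criteria typically ask for sets of nodes or paths whose validity can be checked in polynomial time. A sound and complete criterion of this form would give short certificates of unsatisfiability. Hence none exists unless NP = coNP.

## 6. Conclusion

For smooth positive models with a childless separable outcome, the system (1) decides identifiability of every APCE. With one outcome confounder, generic identifiability has a complete polynomial-time criterion. With unboundedly many treatments and outcome confounders, it is coNP-hard.

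These results concern identification only. The integral equations can be ill-posed, and generic identifiability gives no convergence rate. We have not determined the complexity for a fixed number of outcome confounders greater than one, or shown that the general problem belongs to coNP.

# Appendix

## A. Proofs

We use the standard fact that a smooth function on a cube has an expansion in products of shifted Legendre polynomials whose coefficients decay faster than every power of the degree. Each $C^k$ norm of these polynomials grows polynomially in the degree.

### A.1. Proof of Lemma 3.1

(a) Write $I=\operatorname{cl}(A_0)$, and let $B$ be rooted with sinks in $\overline I$. A sink of $B\cup I$ lies in $\overline I$ and has no child in $I$. It is therefore a sink of $I$ and lies in $A_0$. Thus $B\cup I\subseteq\operatorname{cl}(A_0)=I$. The statement about equality follows from the definition.

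(b) The set $I_S$ is rooted, with sinks in $\overline I\setminus\{S\}$. Conversely, $\operatorname{cl}(\overline I\setminus\{S\})\subseteq I$ by (a). This closure cannot contain $S$, which would be one of its sinks.

(c) A sink $S\notin A$ of $I$ cannot belong to $\operatorname{cl}(A)$, so $\operatorname{cl}(A)\subseteq I_S$. The final set is rooted with sinks in $A$, so it equals $\operatorname{cl}(A)$. ∎

**Removal sequences.** Suppose that successive removals of $S_1,S_2,\dots$ from $I_0$ give $I_1,I_2,\dots$. Put $R_j=I_{j-1}\setminus(I_j\cup\{S_j\})$. Since $Q[R_j]$ is free of $S_1,\dots,S_j$,
$$\mathcal T_{S_m}\cdots\mathcal T_{S_1}f=\int\frac{f}{Q[R_1]\cdots Q[R_m]}\,ds_1\cdots ds_m.\tag{3}$$
Put $B_j=\overline{I_0}\setminus\{S_1,\dots,S_j\}$. Lemma 3.1(b) and induction give
$$B_1,\dots,B_j\text{ tied}\ \Longrightarrow\ \overline{I_j}=B_j.\tag{4}$$
In that case, admissibility imposes no restriction during the first $j$ steps.

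### A.2. Two lemmas on blocks

Fix $C\subseteq\boldsymbol V$. Define *$C$-admissibility* like admissibility, except that only sinks outside $C$ are removed and dependence on $C$ is always allowed.

A *$C$-block* is a pair $(I,\theta)$, where $I$ is closed and $\theta$ is a smooth function of $\overline I\cup C$ with zero integral in each sink of $I$ outside $C$. Its *extension* to a closed set $J\supseteq I$ is $\theta Q[J\setminus I]$. For $C=\emptyset$ we simply say *block*.

For a sink $S\notin C$ of $J$, Proposition 2.1 gives
$$\mathcal T_S\big(\theta Q[J\setminus I]\big)=\begin{cases}0,&S\in I,\\ \theta Q[J_S\setminus I],&S\notin I.\end{cases}\tag{5}$$
Thus extensions are $C$-admissible.

**Lemma A.1.** *Let $J$ be closed, and let $A\subseteq A'$ be sets of sinks of $J$ outside $C$. Let $f$ be a smooth function of $\overline J\cup C$ with zero integral in each node of $A$. Suppose $\mathcal T_Sf$ is $C$-admissible on $J_S$ for every $S\in A'$.*

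*Then there is a finite sum $f'$ of extensions of $C$-blocks such that $f-f'$ has zero integral in each node of $A'$. The sets of these blocks contain $A$ and are reached from $J$ by removing sinks outside $C$. If $f$ is $C$-admissible, then $f$ is itself such a sum.*

*Proof.* The last assertion follows from the first: take $A'$ to be all sinks outside $C$, so that $(J,f-f')$ is a $C$-block.

We use induction on $|J|$ and then on $|A'\setminus A|$. If $A'=A$, take $f'=0$. Otherwise choose $S\in A'\setminus A$ and put $f_1=\mathcal T_Sf$.

- If some $U\in A$ lies in $R_S$, then $f_1$ is free of $U$. Integrating $\int f\,ds=f_1Q[R_S]$ in $u$ gives $f_1=0$.
- Otherwise $A\subseteq J_S$, and $Q[R_S]$ is free of $A$. So $f_1$ has zero integral in each node of $A$.

In either case, by induction, $f_1=\sum_i\theta_iQ[J_S\setminus I_i]$ with $A\subseteq I_i$. Subtract $\sum_i\theta_iQ[J\setminus I_i]$ from $f$. By (5), the remainder satisfies the hypotheses with $A\cup\{S\}$ in place of $A$. ∎

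**Lemma A.2.** *Every block with $I\ne\emptyset$ has a representation*
$$\theta=\sum_r\gamma_r\prod_{V\in I}\alpha_{V,r},$$
*where $\alpha_{V,r}$ is a smooth function of $V$ and its observed parents, and $\int\alpha_{V,r}\,dv=0$. The series $\sum_r|\gamma_r|$ and $\sum_r\|\alpha_{V,r}\|_{C^k}$ converge for every $k$.*

*Proof.* Expand $\theta$ in Legendre products. In each term, assign to each sink its own factor, which has positive degree and hence zero integral. Every other node of $\overline I$ has a child in $I$. Assign its factor to one such child.

For each non-sink $U\in I$, multiply by $\cos^2(2\pi u)+\sin^2(2\pi u)$ and expand. Assign one copy of the cosine or sine to $U$ and the other to its chosen child. Each node now has a factor with zero integral in its own value.

Finally, split the absolute value of the Legendre coefficient into $|I|+1$ equal factors. Give one to each node, and give the last, with the sign, to $\gamma_r$. Rapid decay gives convergence. ∎

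**Signs on trees.** Given a tree of bidirected edges, attach to each edge an unused sign from a hidden parent shared by its endpoints. Let $\xi_V$ be the product of the signs on the edges at $V$. For a set $B$ of nodes of the tree,
$$\mathbb E\prod_{V\in B}\xi_V=\begin{cases}1,&B\text{ is empty or is the whole tree},\\0,&\text{otherwise}.\end{cases}\tag{6}$$

### A.3. Proof of Theorem 3.2

Put $\Theta_I=\mathbb E[\eta(\boldsymbol H)\prod_{V\in I}p_V]$, a function of $\overline I$. Since $R_S$ shares no hidden parent with $I_S\cup\{Y\}$, we have $\mathcal T_S\Theta_I=\Theta_{I_S}$. Thus $\Theta_D$ is admissible. Since $\boldsymbol V\setminus D$ shares no hidden parent with $D\cup\{Y\}$, the function in (1) equals $\Theta_D$.

Subtracting (1) for two observationally equivalent models shows that $(g'-g)Q[D]$ is admissible.

Conversely, let $\delta Q[D]$ be admissible. Lemma A.1 gives
$$\delta Q[D]=cQ[D]+\sum_i\theta_iQ[D\setminus I_i],\qquad I_i\neq\emptyset .$$
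Relabel the hidden signs so that $\mathcal M$ uses only the odd-numbered ones. Expand each $\theta_i$ by Lemma A.2. For each pair $(i,r)$, take a spanning tree of $I_i\cup\{Y\}$ with its own unused signs. Define
$$p_V'=p_V+t\sum_{i:V\in I_i}\sum_r\alpha_{V,i,r}\,\xi_{V,i,r},\qquad \eta'=\sum_{i,r}t^{-|I_i|}\gamma_{i,r}\,\xi_{Y,i,r},$$
$$p_Y'=p_Y+12\epsilon\,(y-\tfrac12)\{\delta(\boldsymbol x)-c-\eta'(\boldsymbol h)\}.$$
For small $t>0$, and then small $\epsilon$, this is a model in $\mathfrak M$ with $g'=g+\epsilon(\delta-c)$.

Expand $p_Y'\prod_Vp_V'$ and average over the hidden variables. Every tree contains $Y$. By (6), a surviving term uses either no tree or the whole of exactly one tree. The observed density therefore changes by
$$12\epsilon\,(y-\tfrac12)\Big\{(\delta-c)Q[\boldsymbol V]-\sum_i\theta_iQ[\boldsymbol V\setminus I_i]\Big\}.$$
Factoring out $Q[\boldsymbol V\setminus D]$ shows that this is zero. ∎

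For the remark after the theorem, split the uniform component of $p_Y$ in half. Add the term in $\delta-c$ to one half and the term in $\eta'$ to the other. One half then depends only on $\boldsymbol x$ and the other only on $\boldsymbol h$. Let $\boldsymbol u_Y$ select the mixture component.

### A.4. Proof of Theorem 4.1(a)

Let $\mathfrak M_0$ consist of the models in which every $p_V$, $V\in\boldsymbol V$, is polynomial in its observed arguments and uses finitely many signs. This set is dense: average over the late signs, and then truncate the Legendre expansions.

**Claim.** *If $K\subseteq\boldsymbol X$ is not masked, there is a node $S\in K$ such that, generically, every Lipschitz function $\delta$ of $K$ with $\delta Q[D]$ admissible is free of $S$.*

Apply the claim repeatedly, starting from $\boldsymbol X$. Generically, every such $\delta$ then depends only on a masked set, which is contained in $K^*$. Theorem 3.2 completes the proof. It remains to prove the claim.

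For any $N$, Lemma 3.1(c) leads from $D$ to $J=\operatorname{cl}(N\cup K)$ without integrating any variable of $K$. Hence
$$\delta Q[J]\text{ is admissible on }J.\tag{7}$$
If $K$ is not tied, take $N=\emptyset$ and $S\in K\setminus\overline J$. The claim follows from (7). Assume from now on that $K$ is tied.

**Step 1: choosing an equation.** Since (2) fails, there is a nonempty $N\subseteq\boldsymbol V\setminus K$ such that $N\cup K$ is tied but $N\cup A$ is not, for some $A\subseteq K$. Put $J=\operatorname{cl}(N\cup K)$. Choose a maximal set $C$ that is not tied, subject to $N\subseteq C\subseteq\overline J$. Put $O=\overline J\setminus C$.

Remove sinks outside $C$ from $J$, in any order. As long as $B_j\ne C$, maximality and (4) give $\overline{I_j}=B_j\supseteq C$, so $I_j\ne\operatorname{cl}(C)$. By Lemma 3.1(c), the sequence therefore removes exactly $O$ and ends at $\operatorname{cl}(C)$. In particular, every continuous function of $\overline J$ is $C$-admissible on $J$.

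Fix one such sequence, and let $S$ be its first node. It is a sink of $J$ outside $N$, so $S\in K$. Write the operator (3) as
$$\mathcal Lf=\int\frac f\Omega\,d\boldsymbol v_O ,$$
where $\Omega>0$ is free of $S$. Choose $U\in C\setminus\overline{\operatorname{cl}(C)}$ and $Z\in N$, possibly equal. By (7),
$$\mathcal L(\delta Q[J])\text{ is free of }U.\tag{8}$$

**Step 2: perturbing the model.** Fix a model in $\mathfrak M_0$, with functions $Q_0$. Enumerate all pairs $(I_i,\vartheta_i)$ of the following form:

- $I_i$ contains $S$ and is reached from $J$ by removing sinks outside $C$;
- $\vartheta_i$ is a Legendre product in $\overline{I_i}\setminus C$, with positive degree in each sink of $I_i$ outside $C$.

By Step 1, $C\subseteq\overline{I_i}$. Choose nonzero smooth functions $\beta_i(z)$ with zero integrals and disjoint supports in $(0,\frac12)$. Put $\chi=\prod_{V\in C\setminus\{Z\}}(v-\frac12)$. Then $(I_i,\beta_i\chi\vartheta_i)$ is a block.

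By Assumption 3, each $I_i$ is connected by bidirected edges without passing through $Y$. Expand its block by Lemma A.2, absorbing $\gamma_{i,r}$ into the factor at $S$. For each $(i,r)$, take a spanning tree of $I_i$ with its own signs, unused by the densities of $\boldsymbol V$. Add $t_i\alpha_{V,i,r}\xi_{V,i,r}$ to $p_V$ for each $V\in I_i$.

For sufficiently small $t_i>0$, the series converge and the new model is as close as desired to the old one. All the trees contain $S$, so (6) gives, for every $B\subseteq\boldsymbol V$,
$$Q[B]=Q_0[B]+\sum_{i:I_i\subseteq B}t_i^{|I_i|}\beta_i\chi\vartheta_i\,Q_0[B\setminus I_i].$$
In particular, $\Omega$ is unchanged, because no $R_j$ contains $S$.

**Step 3: separating the equations.** Suppose $\delta$ satisfies (8) in the new model. Then
$$F_0+\sum_it_i^{|I_i|}\beta_i\chi F_i\quad\text{is free of }U,$$
where $F_0=\mathcal L(\delta Q_0[J])$ and $F_i=\mathcal L(\delta\vartheta_iQ_0[J\setminus I_i])$. These functions are real analytic in $z$, because $\delta$ is free of $Z$ and $\Omega$ is a positive polynomial.

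The sum over $i$ vanishes for $z\ge\frac12$. Hence $F_0$ is free of $U$ there, and by analyticity everywhere. The sum over $i$ is then free of $U$ as well. It vanishes at $u=\frac12$, whether or not $U=Z$, so it is identically zero. Disjointness of the supports, analyticity and continuity give $F_i=0$ for all $i\geq 1$.

Expanding at each fixed $\boldsymbol v_C$, we obtain $\mathcal L(\delta\theta Q_0[J\setminus I])=0$ for every $C$-block $(I,\theta)$ on one of the sets $I_i$.

Now let $\psi(\boldsymbol v_O)$ be smooth, with $\int\psi\,ds=0$. By Step 1 and Lemma A.1, applied to the old model with $A=\{S\}$, the function $\psi$ is a sum of extensions of such blocks. Thus $\int\delta\psi/\Omega\,d\boldsymbol v_O=0$ for every such $\psi$. It follows that $\delta/\Omega$, and hence $\delta$, is free of $S$.

**Step 4: from dense to generic.** Let $\mathfrak B_n$ be the set of models admitting a function $\delta$ of $K$ such that

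- $\delta Q[D]$ is admissible;
- $\|\delta\|_\infty$ and the Lipschitz constant of $\delta$ are at most $n$;
- $\|\delta-\int\delta\,ds\|_\infty\ge1$.

This set is closed by the Arzelà–Ascoli theorem. By Steps 2 and 3, its complement is dense. After rescaling $\delta$, every model at which the conclusion of the claim fails lies in some $\mathfrak B_n$. ∎

### A.5. Proof of Theorem 4.1(b)

Fix any model and a nonempty masked set $K\subseteq\boldsymbol X$. Put $J_0=\operatorname{cl}(K)$ and $N_0=\overline{J_0}\setminus K$.

Every $B\subseteq\overline{J_0}$ that meets $N_0$ is tied. Indeed, $B\cup K$ is tied by Lemma 3.1(a), and (2) lets us delete the nodes of $K\setminus B$. Define
$$\delta=\frac{\prod_{V\in K}(v-\frac12)}{\int Q[J_0]\,d\boldsymbol v_{N_0}} .$$
This is a smooth function of $K$ that depends on every node of $K$. By Theorem 3.2, it suffices to show that $\delta Q[J]$ is admissible on every closed $J\supseteq J_0$. We use induction on $|J|$.

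**The case $J=J_0$.** If $N_0=\emptyset$, then $\delta Q[J_0]$ has zero integral in every sink and is admissible.

Otherwise, consider any removal sequence from $J_0$ to the empty set. By (4), $\overline{I_j}=B_j$ as long as $B_j$ meets $N_0$. Hence every node of $N_0$ occurs among the $S_j$. Let $S_m$ be the last of them. No restriction is imposed before step $m$, so it suffices to show that step $m$ gives zero.

We claim that $\Omega=\prod_{j<m}Q[R_j]$ is free of $N_0$. No $R_j$ meets $N_0$, since nodes of $R_j$ do not occur among the $S_i$.

Suppose that $U\in R_j$, with $j<m$, has a parent $Z\in N_0$. Then $\{Z,U\}\subseteq B_j=\overline{I_j}$, so $\operatorname{cl}(\{Z,U\})\subseteq I_j$ omits $U$. Every node of this closure is therefore $Z$ or an ancestor of $Z$. But $\{Z,U\}$ is tied, so $U$ is a parent of one of these nodes. This gives a directed cycle, which proves the claim.

Integrating $\delta Q[J_0]/\Omega$ over $N_0$ now gives $\prod_{V\in K}(v-\frac12)/\Omega$. Its integral in $s_1$ is zero, because $S_1\in K$ and $\Omega$ is free of $S_1$. By (3), step $m$ gives zero.

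**The case $J\ne J_0$.** The set $A'$ of sinks of $J$ outside $K$ is nonempty. For $S\in A'$ we have $J_S\supseteq J_0$, and $\mathcal T_S(\delta Q[J])=\delta Q[J_S]$ is admissible by induction. Lemma A.1 gives an admissible $f'$ such that $f=\delta Q[J]-f'$ has zero integral in each node of $A'$.

Every $B$ with $A'\subseteq B\subseteq\overline J$ is tied, by Lemma 3.1(a) for $B\cup K$ and by (2). By (4), a removal sequence thus imposes no restriction before it first removes some $S\in A'$. The earlier divisors in (3) are free of $S$, since $S$ has no child in $J$ and lies in no earlier $R_j$. That step therefore sends $f$ to zero. So $f$ is admissible, and so is $\delta Q[J]$. ∎

### A.6. Proof of Theorem 4.2

Step 2 keeps every tied subset of $K$. By (2), the node deleted in step 4 belongs to no masked subset of $K$. Thus $K\supseteq K^*$ throughout. There are at most $|\boldsymbol X|+1$ rounds, each with $\mathcal O(|\boldsymbol V|^3)$ closure computations.

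It remains to show that the returned tied set $K$ is masked. Let $N\subseteq\boldsymbol V\setminus K$ be nonempty, with $N\cup K$ tied. Since unions of tied sets are tied, it suffices to prove that $N$ and all the sets $N\cup\{V\}$, $V\in K$, are tied. The stopping condition gives this for $|N|\le2$.

Put $J=\operatorname{cl}(N\cup K)$ and $J_0=\operatorname{cl}(K)$. If $J=J_0$, then $K\cup\{Z\}$ is tied for each $Z\in N$, and we take unions.

Otherwise, choose $Z\in J\setminus J_0$ with a bidirected edge to $J_0\cup\{Y\}$. It is not a parent of $J_0$, since it would then belong to $J_0$. Hence $Z\notin K$.

The set $J_1=\operatorname{cl}(K\cup\{Z\})\subseteq J$ contains $Z$. Moreover, $Z$ is a sink of $J_1$, since otherwise $J_1=J_0$. The set $K\cup\{Z\}$ is tied, so the stopping condition gives $Z\in I:=\operatorname{cl}(\{Z\})$.

If $U\in\overline{J_1}$, or if $U$ has a bidirected edge to $J_1\cup\{Y\}$, then $K\cup\{Z,U\}$ is tied. The stopping condition then gives
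$$\{Z,U\}\text{ is tied}.\tag{9}$$
For $U\notin J_1$, this has two consequences.

(i) If $U$ is a parent of $J_1$, then $\operatorname{cl}(\{Z,U\})\subseteq J_1$ omits $U$ and equals $I$. So $U$ is a parent of $I$.

(ii) If $U$ has a bidirected edge to $J_1\cup\{Y\}$, then it is not a parent of $J_1$, and hence not of $I$. So $U\in\operatorname{cl}(\{Z,U\})$.

Let $B$ be the union of $I$, $J\setminus J_1$, and the sets $\operatorname{cl}(\{Z,U\})$ for all $U\in J\setminus J_1$ of type (ii). It is rooted, and its sinks lie in $\{Z\}\cup(J\setminus J_1)$.

A node of $J\setminus(J_1\cup N)$ has a child in $J$; for nodes of $K$, this follows from $K\subseteq\overline{J_0}$. By (i), it then has a child in $B$. If $Z\notin N$, then $Z$ has a child in $J$, necessarily in $J\setminus J_1$. All sinks of $B$ are therefore in $N$, and
$$\{Z\}\cup(J\setminus J_1)\subseteq\operatorname{cl}(N).$$

Finally, let $U\in N\cup K\subseteq\overline J$. If $U\notin\overline{J_1}$, then $U\in\overline{J\setminus J_1}\subseteq\overline{\operatorname{cl}(N)}$. If $U\in\overline{J_1}$, then (9) applies, and $\operatorname{cl}(\{Z,U\})\subseteq\operatorname{cl}(N\cup\{U\})$ because $Z\in\operatorname{cl}(N)$. In both cases $U\in\overline{\operatorname{cl}(N\cup\{U\})}$, as required. ∎

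### A.7. Proof of Corollary 4.3

Here the rooted sets are the sets of confounded nodes. So $B$ is tied exactly when $\operatorname{De}(U)$ meets $B$ for every unconfounded $U\in B$.

Rule 1 deletes a node belonging to no tied subset of $K$. Rules 2 and 3 delete nodes that violate (2) with $B=\{Z\}$. Thus no node of $K^*$ is deleted.

Suppose no rule changes $K$. Then $K$ is tied. Let $N=B\setminus K$ be nonempty. If $B$ is tied, then $N$ is tied, since rule 2 changes nothing. If $N$ is tied, it contains a confounded node. Since rule 3 changes nothing, this node lies in $\operatorname{De}(W)$ for every unconfounded $W\in K$, so $B$ is tied. Hence $K$ is masked. ∎

### A.8. Proof of Theorem 5.1

**Construction.** Index the Boolean variables by $i$, their literals by $\ell\in\{i,\neg i\}$, and the clauses by $j$. Write $\ell\in j$ if $\ell$ occurs in clause $j$.

The nodes $E_j$ and $F_i$ have no parents. Each of the nodes $X_0,Z_0,W_i,L_\ell,Z_\ell$ has its own hidden parent, shared only with $Y$. The edges within $\boldsymbol V$ are
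$$Z_0\to X_0,\qquad E_j\to X_0,\qquad E_j\to Z_\ell\ \ (\ell\in j),\qquad Z_\ell\to L_\ell,$$
$$F_i\to L_i,\qquad F_i\to W_i\to L_{\neg i}.$$
The treatments are all nodes of $\boldsymbol V$ except $Z_0$ and the $Z_\ell$.

Write $q_V=Q[\{V\}]$. Here $D$ consists of the nodes with a hidden parent, $Q[D]=\prod_{V\in D}q_V$, and every $R_S$ is empty. The closed sets are the subsets of $D$ that contain all their parents in $D$. Hence a function is admissible exactly when, for each $U$ among the $E_j$ and $F_i$, its integral over the descendants of $U$ in $D$ is free of $U$.

Put
$$\kappa_\ell=\int q_{L_\ell}q_{Z_\ell}\,dz_\ell,\qquad \mathcal E_\ell h=\int h\,\kappa_\ell\,dl_\ell .$$
The density $\kappa_\ell$ is free of $X_0$ and of all other literal nodes. So the $\mathcal E_\ell$ are commuting projections, and they commute with $\partial_{x_0}$. After cancelling positive factors, $\delta Q[D]$ is admissible exactly when, for all $j$ and $i$,
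$$\int\Big(\prod_{\ell\in j}\mathcal E_\ell\Big)\delta\cdot q_{X_0}\,dx_0\quad\text{is free of }E_j,\tag{10}$$
$$\int\delta\,q_{W_i}q_{L_i}q_{L_{\neg i}}\,dw_i\,dl_i\,dl_{\neg i}\quad\text{is free of }F_i.\tag{11}$$

**Part (a).** Let $\ell(i)$ be the true literal of variable $i$ in a satisfying assignment. In any model, put
$$\delta=x_0\prod_i\frac{(l_{\ell(i)}-\frac12)(w_i-\frac12)}{\kappa_{\ell(i)}\,q_{W_i}} .$$
Every clause has a true literal $\ell$, for which $\mathcal E_\ell\delta=0$. This gives (10).

If $\ell(i)=i$, integrating (11) in $l_{\neg i}$ and then in $w_i$ gives zero. If $\ell(i)=\neg i$, then $q_{L_i}$ integrates to one and $q_{W_i}$ cancels, and no remaining factor involves $F_i$. Thus (11) holds. Since $\delta$ depends on $X_0$, Theorem 3.2 proves (a).

**Part (b).** We first establish a generic completeness property. Let $V$ be $X_0$ or some $L_\ell$. Write its density as $q_V(v\mid\boldsymbol u,z)$, where $z$ is $z_0$ or $z_\ell$. Let $\nu$ be Lebesgue measure on $\boldsymbol u$, or the difference of unit masses at two distinct rational points. Generically, for all these countably many choices and every Lipschitz $h$,
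$$\iint h(v,\boldsymbol u)\,q_V(v\mid\boldsymbol u,z)\,dv\,\nu(d\boldsymbol u)=0\ \text{ for all }z\quad\Longrightarrow\quad h\text{ is free of }V\text{ on }\operatorname{supp}\nu.\tag{12}$$

To see this, start from a model in $\mathfrak M_0$ and add $\sum_kt_k\beta_k(z)\vartheta_k(v,\boldsymbol u)$ to $p_V$. Here the $\beta_k$ are as in Appendix A.4, the $t_k>0$ are small, and the $\vartheta_k$ enumerate the Legendre products of positive degree in $v$.

The unperturbed integral in (12) is a polynomial in $z$. Under the hypothesis it vanishes on $[\frac12,1]$, and hence everywhere. Disjointness of the supports then gives $\iint h\vartheta_k\,dv\,d\nu=0$ for every $k$, which implies the conclusion. So (12) holds on a dense set. The compactness argument of Step 4 in Appendix A.4 makes it generic.

Now fix a model satisfying (12), and let a smooth $\delta$ satisfy (10) and (11). Put $\delta'=\partial_{x_0}\delta$.

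Apply (12) to (10), with $V=X_0$ and two rational points differing only in $e_j$. By continuity,
$$\Big(\prod_{\ell\in j}\mathcal E_\ell\Big)\delta'=0\quad\text{for every clause }j.\tag{13}$$

Apply (12) to (11), with $V=L_i$ and two rational values of $f_i$. This shows that $\int\delta\,q_{W_i}q_{L_{\neg i}}\,dw_i\,dl_{\neg i}$ is free of $L_i$. Differentiate in $l_i$ and apply (12) again, with $V=L_{\neg i}$ and Lebesgue measure on $w_i$. We obtain $\partial_{l_i}\partial_{l_{\neg i}}\delta=0$.

Thus $\delta'$ is the sum of a function free of $L_i$ and a function free of $L_{\neg i}$, so
$$(1-\mathcal E_i)(1-\mathcal E_{\neg i})\delta'=0\quad\text{for every }i.\tag{14}$$

Finally, expand over all sets $\Lambda$ of literals:
$$\delta'=\sum_\Lambda\ \prod_{\ell\in\Lambda}(1-\mathcal E_\ell)\prod_{\ell\notin\Lambda}\mathcal E_\ell\ \delta' .$$
By (13), a nonzero term requires $\Lambda$ to meet every clause. By (14), it requires $\Lambda$ to contain no complementary pair of literals. Such a set would extend to a satisfying assignment. The formula is unsatisfiable, so $\delta'=0$, and Theorem 3.2 proves (b). ∎
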